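# Cross-Validation Ensembles Beat Refitting in Networks with Redundant Units

Claude

*Autonomous unpublished manuscript*

## Abstract

According to a classical expansion, averaging the networks trained during cross-validation is as good, to order $1/N$, as training one network on all $N$ examples. We show that this identity breaks down, in favor of the ensemble, when the network is larger than necessary. Training is by global least squares with bounded weights and no weight decay, and the number of folds $K$ is fixed as $N\to\infty$.

We find the $1/N$ term of the ensemble error for every analytic network that can represent the target. For tanh networks with one hidden layer, under mild conditions on the inputs and the weight bound, the ensemble is strictly better for every $K\ge3$ if and only if there is a redundant hidden unit. For large $K$ the advantage extends to targets at distance $O(N^{-1/2})$, whether or not they can be represented.

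The gain can be large. In high-dimensional linear networks with relatively few redundant units, the error due to these units is divided by $K-1$, and six folds suffice to beat Bayesian prediction. For an affine target on a high-dimensional sphere, a suitable ensemble removes almost all the error due to the hidden layers of a deep network with shortcut connections and a narrow first layer.

## 1 Introduction

Let an output $y$ be predicted from an input $x$ by a network $F(x,w)$, whose weights are fitted to $N$ examples by least squares. After $K$-fold cross-validation one holds $K$ trained networks. They can be averaged, or they can be discarded in favor of one network refitted on all the data. Which choice generalizes better?

The question was studied by (Hansen & Larsen, 1996) for *complete* models, i.e., models that can represent the target. Their Theorem 3 states that the two choices have the same expected generalization error up to $o(1/N)$. Its proof expands the error to second order about the optimal weights. However, the usual way to make a network complete is to give it more hidden units than the target needs. The optimal weights are then not locally unique, the Hessian is singular, and the expansion is not available.

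For a single network, this *singular* situation is described by the supremum of a Gaussian process (Dacunha-Castelle & Gassiat, 1999), (Fukumizu, 2003), (Watanabe, 2009). Redundant units fit the noise, and they can cost more than their number of weights suggests (Fukumizu, 1999). Bayesian prediction suffers less (Watanabe, 2009).

Ensembles of resampled fits (Breiman, 1996) have mostly been analyzed in other settings. They damp the nonlinear terms of an estimator (Buja & Stuetzle, 2006), (Friedman & Hall, 2007), but in regular models those terms are of lower order. The closest work is (Bühlmann & Yu, 2002), where subsampling is shown to smooth threshold rules and so to change the leading term of the error. Convex estimators in high dimension are treated in (Koriyama *et al.*, 2024). Empirical comparisons of fold ensembles with refitting are mixed (Nikolaou, 2026). We know of no earlier formula for the error of such ensembles in singular networks.

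In this paper we derive that formula (Theorem 1). It shows that the ensemble cannot lose if the tangent cone of the model is symmetric (Theorem 2). The main step is to prove this symmetry for tanh networks with one hidden layer, however the redundant units merge or cancel. Under the assumptions of section 3, the Hansen–Larsen identity for $K\ge3$ therefore holds exactly when no unit is redundant, and otherwise the ensemble wins (Theorem 3). For large $K$ it also wins throughout an $N^{-1/2}$ neighborhood of the target (Theorem 4). Section 4 measures the gain for two families of high-dimensional networks.

## 2 Generalization Error of the Ensemble

The following assumptions are made throughout. Outputs may be vectors.

1. The examples are independent and identically distributed. The input has distribution $P$ with compact support $X$, and
$$y=f^\circ(x)+\sigma g(x)/\sqrt N+n .$$
Here $g$ is bounded. The noise $n$ is independent of $x$ and has mean zero, covariance $\sigma^2I$ with $\sigma>0$, and finite fourth moments.
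2. The weights lie in a product $\Omega$ of closed Euclidean balls, e.g., a cube. The map $w\mapsto F(\cdot,w)$ is nonconstant and real analytic from a neighborhood of $\Omega$ into $C(X)$. Further, $f^\circ=F(\cdot,w^\circ)$ for some $w^\circ\in\Omega$.
3. Each trained network is a measurably chosen global minimizer over $\Omega$ of the squared error on its training set.

Thus $g=0$ is the complete case. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $\mathcal H=L^2(P)$. Positive constants $c,C$ may change from line to line.

Split the data into $K$ blocks of equal size and fix $1\le J\le K-1$. For each set $\beta$ of $J$ blocks, train a network on those blocks. The *ensemble* is the equally weighted average of these networks. Ordinary $K$-fold cross-validation is the case $J=K-1$. Put
$$\rho=J/K,\qquad r=|\beta\cap\gamma|/J,$$
where $\beta,\gamma$ are independent, uniformly chosen sets of $J$ blocks. Note that $\mathbb E r=\rho$.

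The expected test error of a predictor $\hat f$, less the noise level, is
$$\mathcal E(\hat f)=\mathbb E\|\hat f-f^\circ-\sigma g/\sqrt N\|^2 .$$

### 2.1 The Tangent Cone

The *tangent cone* $\mathcal C\subset\mathcal H$ is the set of limits of $(F(\cdot,w_n)-f^\circ)/t_n$ with $w_n\in\Omega$ and $t_n\downarrow0$. It is a closed cone. Its regularity follows from a version of the standard form of (Watanabe, 2009).

**Lemma 1** *Let $\mathcal B$ be a Banach space embedded continuously and injectively in $\mathcal H$. Let $G$ be an analytic map from a neighborhood of $\Omega$ into $\mathcal B$, not identically zero on $\Omega$.*

*(a) The directions $G(w)/\|G(w)\|$, $w\in\Omega$, lie in finitely many Lipschitz images of cubes in $\mathcal B$. In particular, $\|G(w)\|_{\mathcal B}\le C\|G(w)\|$.*

*(b) If $G(w_n)/t_n\to h$ in $\mathcal H$ for some $t_n\downarrow0$, then there are $w_t\in\Omega$ with $G(w_t)/t\to h$ as $t\downarrow0$.*

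**Proof** Apply simultaneous resolution of singularities (Hironaka, 1964), (Watanabe, 2009, ch. 2) to $\|G\|^2$ and the functions defining $\Omega$. This gives finitely many maps $\pi$, analytic near $[0,1]^{\dim\Omega}$, whose images of that cube have union $\Omega$. For each of them,
$$\|G(\pi(u))\|^2=u^{2\alpha}k(u),$$
where $\alpha$ is a multi-index and $k$ is analytic and positive.

The derivatives of $G\circ\pi$ in $u_l$ of order less than $\alpha_l$ vanish on $\{u_l=0\}$. They vanish in $\mathcal H$, and hence in $\mathcal B$. By Taylor's formula, $G(\pi(u))=u^\alpha A(u)$, with $A$ smooth into $\mathcal B$ and $\|A\|^2=k>0$. The maps $A/\|A\|$ prove (a).

In (b) we may assume $h\ne0$. Along a subsequence, $w_n=\pi(u_n)$ in one chart and $u_n\to u_*$. Then $u_*^\alpha=0$ and $h/\|h\|=A(u_*)/\|A(u_*)\|$. On the segment from $u_*$ to $(1,\dots,1)$, the function $\|G\circ\pi\|$ is continuous and vanishes only at $u_*$. For $w_t$, take the image of the first point where it equals $t\|h\|$. ■

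Apply the lemma to $G(w)=F(\cdot,w)-f^\circ$ and $\mathcal B=C(X)$. The closure $U$ of the set of directions is compact and has polynomial covering numbers in the supremum norm. It contains the unit sphere $S$ of $\mathcal C$.

Let $W$ be Gaussian white noise on $\mathcal H$, so that $\mathbb E\,W(h)W(h')=\langle h,h'\rangle$. It has a continuous version on $U$, which we extend by homogeneity. We identify $g\in\mathcal H$ with the functional $\langle g,\cdot\rangle$. For a functional $Y$, define
$$\Pi(Y)=\arg\min_{h\in\mathcal C}\ \big[\|h\|^2-2Y(h)\big]. \tag{1}$$
Minimizers exist and have norm $\max(0,\max_SY)$. Also $\Pi(tY)=t\Pi(Y)$ for $t>0$. For any choice of minimizers, $\langle e,\Pi(Y+te)\rangle$ is nondecreasing in $t$.

For $Y=g+W$ the minimizer is almost surely unique. Indeed, the minimum value is concave along each direction $e$, so it is differentiable for almost every value of the coordinate $W(e)$. Where it is differentiable, all minimizers have the same $\langle e,h\rangle$. Now let $e$ run through a basis.

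By Fernique's theorem, $\|\Pi(W)\|$ has all moments. For this and other standard facts on Gaussian measures, see (Bogachev, 1998).

### 2.2 The Effective Number of Weights

Expand $\Pi(W)$ in Wiener–Hermite components, and let $s_j$ be the expected squared norm of the component of degree $j$.

**Theorem 1** *As $N\to\infty$, the quantity $N\mathcal E/\sigma^2$ converges, for the single network trained on all data and for the ensemble, to*
$$m_{\rm one}(g)=\mathbb E\|\Pi(g+W)-g\|^2,\qquad m_{\rm ens}(g)=\mathbb E\Big\|\binom KJ^{-1}\sum_\beta\Pi(g+\rho^{-1/2}W_\beta)-g\Big\|^2 .$$
*Here $W_\beta=J^{-1/2}\sum_{b\in\beta}W^b$, and $W^1,\dots,W^K$ are independent copies of $W$. For $g=0$ we omit the argument, and*
$$m_{\rm one}=\sum_{j\ge0}s_j,\qquad m_{\rm ens}=\sum_{j\ge0}s_j\,\frac{\mathbb E r^j}{\rho}. \tag{2}$$

**Proof** For block $b$, put
$$Z^b(h)=\sigma^{-1}\sqrt{K/N}\sum_{i\in b}n_i^\top h(x_i).$$
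Let $P_\beta$ be the empirical distribution of the inputs in the blocks $\beta$, and let $\hat f_\beta$ be the network trained on them. Then $\hat h_\beta=\sqrt N(\hat f_\beta-f^\circ)/\sigma$ minimizes
$$P_\beta|h|^2-2P_\beta(g^\top h)-\frac{2\sqrt K}{J}\sum_{b\in\beta}Z^b(h) \tag{3}$$
over the rescaled model $T_N=\{\sqrt N(F(\cdot,w)-f^\circ)/\sigma:w\in\Omega\}$.

By the covering bound, the $Z^b$ converge jointly in distribution in $C(U)$ to the $W^b$. The fourth moments of their suprema are bounded, and the first two terms of (3) obey a uniform law of large numbers on $U$ (van der Vaart & Wellner, 1996, secs. 2.5 and 2.14). Pass to an almost sure representation of these limits.

The minimizers $\hat h_\beta$ are then bounded, and their limit points lie in $\mathcal C$. By Lemma 1(b), every element of $\mathcal C$ is a limit of elements of $T_N$. Each limit point therefore solves (1) for $Y=g+\rho^{-1/2}W_\beta$. Uniqueness gives $\hat h_\beta\to\Pi(g+\rho^{-1/2}W_\beta)$, jointly in $\beta$.

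It remains to check uniform integrability. Outside an event of probability at most $Ce^{-cN}$, we have $P_\beta|u|^2\ge1/2$ for all $u\in U$. Comparing (3) with its value at $h=0$ then gives
$$\|\hat h_\beta\|\le C\Big(1+\sum_b\sup_U|Z^b|\Big).$$
On the exceptional event, $\|\hat h_\beta\|\le C\sqrt N$. Hence the fourth moments of $\|\hat h_\beta\|$ are bounded, and the errors converge. The single network is the case $J=K$.

For $g=0$, take the factor $\rho^{-1/2}$ outside $\Pi$. The noises $W_\beta$ and $W_\gamma$ have correlation $r$, so Mehler's formula gives $\mathbb E\langle\Pi(W_\beta),\Pi(W_\gamma)\rangle=\sum_js_jr^j$. This proves (2). ■

The ensemble leaves the linear term $s_1$ unchanged and damps the higher terms. It also multiplies the squared bias $s_0$ by $1/\rho$, so it can lose. This happens, for example, when $\mathcal C$ is a half-line and $K=2$.

**Theorem 2** *Suppose that $\mathcal C=-\mathcal C$. Then*
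$$m_{\rm ens}\le s_1+\tau\,(m_{\rm one}-s_1)\le m_{\rm one},\qquad \tau=\mathbb E r^3/\rho. \tag{4}$$
*Moreover, $m_{\rm ens}=m_{\rm one}$ if and only if $J=1$ or $\mathcal C$ is a linear subspace.*

**Proof** The map $\Pi$ is odd, so $s_j=0$ for even $j$, and (4) follows from (2). If $J=1$, then $r\in\{0,1\}$ and the two errors agree. If $J\ge2$, then $r=1-1/J$ with positive probability, so $\tau<1$. In that case the errors agree exactly when $\Pi(W)$ has degree one.

This holds if $\mathcal C$ is a subspace. Conversely, suppose that $\Pi(W)$ has degree one. It is then a centered Gaussian vector, so its support is a closed subspace $L\subset\mathcal C$. Take $h\in\mathcal C$. By the Cameron–Martin theorem, $\Pi(W+th)\in L$ almost surely for each $t$. Since $\Pi(W+th)/t=\Pi(h+W/t)\to h$ as $t\to\infty$, we get $h\in L$. ■

## 3 Networks With One Hidden Layer

We now turn to the architecture used in (Hansen & Larsen, 1996). For $x\in\mathbb R^d$ and $\theta=(b,v)$, let
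$$F(x,w)=a_0+\sum_{i=1}^Ha_i\varphi_{\theta_i}(x),\qquad \varphi_\theta(x)=\tanh(b+v^\top x),$$
with $H\ge1$ and all weights in $[-B,B]$. In this section $X$ has nonempty interior. The target has $H_0\le H$ units, possibly none:
$$f^\circ=a_0^\circ+\sum_{i=1}^{H_0}a_i^\circ\varphi_{\theta_i^\circ}.$$
We assume that this representation is minimal, i.e., $a_i^\circ\ne0$ and $v_i^\circ\ne0$ for $i\ge1$, and the $\theta_i^\circ$ are distinct up to sign. We also assume that its weights are interior to $[-B,B]$ and that $H|a_i^\circ|<B$ for $i\ge1$.

The difficulty is that a tangent vector need not come from a small change in the weights. Several units of large amplitude may approach each other and nearly cancel. To handle this, we represent the hidden layer by the signed measure $\nu=\sum_ia_i\delta_{\theta_i}$ on $\Theta=[-B,B]^{d+1}$, and that of the target by $\nu^\circ$. Write $\varphi\mu=\int\varphi_\theta\,d\mu$. A *sign flip*, replacing $a\delta_\theta$ by $-a\delta_{-\theta}$, does not change $\varphi\mu$.

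Let $M=2H$, and put $|\mu|=\max_{|\alpha|<M}\big|\int\theta^\alpha d\mu\big|$. Any smooth $\psi$ can be interpolated at any $M$ points of $\Theta$ by a polynomial of degree less than $M$, with coefficients bounded by $C\|\psi\|_{C^{M-1}}$ uniformly in the points (Kergin, 1980), (Micchelli, 1980). Hence
$$\Big|\int\psi\,d\mu\Big|\le C|\mu|\,\|\psi\|_{C^{M-1}(\Theta)}\quad\text{if $\mu$ has at most $M$ atoms.} \tag{5}$$
Interpolation is used in a similar way for mixtures in (Wu & Yang, 2020). The use of poles in the next lemma follows (Fefferman, 1994).

**Lemma 2** *(a) Let $\Lambda_i$ be finite combinations of derivatives of point masses at points $\theta_i$ which have $v_i\neq0$ and are distinct up to sign. If the finite sum $\sum_i\varphi\Lambda_i$ agrees on $X$ with an entire function, then every $\Lambda_i$ is zero.*

*(b) Let $\mu_n$ have at most $M$ atoms, whose locations converge. Suppose that no two limits with $v\ne0$ are opposite. Call the atoms sharing a limit with $v\ne0$ a cluster. If $c_n+\varphi\mu_n$ is bounded in $\mathcal H$ for some constants $c_n$, then $|\mu_n^i|$ is bounded for the restriction $\mu_n^i$ to each cluster.*

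*(c) Let $\psi$ be smooth and odd, and let it vanish near $\{v=0\}$. Then $|\int\psi\,d\mu|\le C_\psi\|c+\varphi\mu\|$ for every constant $c$ and every $\mu$ with at most $M$ atoms.*

**Proof** (a) We have
$$\varphi\Lambda_i=\sum_lp_{il}(x)\tanh^{(l)}(b_i+v_i^\top x),$$
where the polynomial $p_{il}$ is zero only if the order $l$ part of $\Lambda_i$ is zero. Among the nonzero $\Lambda_i$, choose one with largest $|v_i|$.

For an odd prime $q$, consider the complex hyperplane $b_i+v_i^\top x=\sqrt{-1}\,\pi q/2$, on which unit $i$ has poles. Another unit $j$ with $\Lambda_j\neq0$ has poles along this hyperplane only if $\theta_j=\kappa\theta_i$ with $0<|\kappa|<1$ and $\kappa q$ an integer. For each $j$, this excludes at most one prime. The nonzero $p_{il}$ with largest $l$ vanishes identically on only finitely many hyperplanes. So for large $q$ the sum has a pole, a contradiction.

(b) Suppose that $u_n=\max_i|\mu_n^i|\to\infty$ along a subsequence. By (5), we may assume that each $\mu_n^i/u_n$ converges weakly in the dual of $C^{M-1}(\Theta)$. The limit $\Lambda_i$ is supported at one point, and some $\Lambda_i$ has a nonzero moment. By bounded convergence, $\varphi\mu_n^i/u_n\to\varphi\Lambda_i$ in $\mathcal H$.

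Let $R_n$ be the sum of $c_n$ and the units outside the clusters. Then $R_n/u_n\to-\sum_i\varphi\Lambda_i$ in $\mathcal H$. The input weights $v$ of these units tend to zero.

Fix a complex ball containing $X$. Networks with sufficiently small input weights form an analytic family in the space of bounded holomorphic functions on that ball. This space embeds injectively in $\mathcal H$, since $X$ has interior. By Lemma 1(a) and homogeneity in the amplitudes, $R_n/u_n$ is bounded on the ball for large $n$. The ball is arbitrary, so by Montel's theorem the limit is entire. This contradicts (a).

(c) Otherwise there is a sequence with $\|c_n+\varphi\mu_n\|\le1$ and $|\int\psi\,d\mu_n|\to\infty$. After sign flips and passage to a subsequence, (b) applies. Atoms outside the clusters eventually lie where $\psi=0$. Thus (5) gives a contradiction. ■

### 3.1 The Complete Case

**Theorem 3** *Under the assumptions of this section, $\mathcal C=-\mathcal C$. If $H=H_0$, then*
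$$m_{\rm ens}=m_{\rm one}=H_0(d+2)+1 .$$
*If $H>H_0$, then $m_{\rm ens}<m_{\rm one}$ for all $2\le J\le K-1$. In particular, the $K$-fold ensemble is then strictly better than the refitted network for every $K\ge3$.*

**Proof** Let $h=\lim(F(\cdot,w_n)-f^\circ)/t_n$. After sign flips and passage to a subsequence, Lemma 2(b) applies to $(\nu_n-\nu^\circ)/t_n$.

Let $\mu_n^i$ be the part of $\nu_n-\nu^\circ$ in the cluster at $\theta_i^\circ$. Then $|\mu_n^i|=O(t_n)$. In particular its total mass tends to zero, so the cluster contains $H_i\ge1$ units of the network. By (5), we may assume that $\varphi\mu_n^i/t_n\to h_i$. Write
$$h=h_0+\sum_{i=1}^{H_0}h_i,$$
where $h_0$ comes from the output bias and the remaining units.

Let $\mathcal C_i$ be the tangent cone at $a_i^\circ\varphi_{\theta_i^\circ}$ of the network with $H_i$ units and no output bias. Let $\mathcal C_0$ be the tangent cone at the constant $a_0^\circ$ of the network formed by the bias and the remaining units. By Lemma 1(b), vectors in these cones can be approached at a common scale $t$. Hence $\mathcal C_0+\sum_i\mathcal C_i\subset\mathcal C$, and it suffices to prove $-h_i\in\mathcal C_i$ for each $i$.

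For $i=0$, multiply the remaining amplitudes and the deviation of the bias by a small negative constant. The weights stay admissible, so $-h_0\in\mathcal C_0$.

For $i\ge1$ we exchange the roles of the target unit and one unit of the network. Dropping the cluster index, write
$$\mu_n=\sum_{l=1}^{H_i}a_l\delta_{\theta_l}-a^\circ\delta_{\theta^\circ},$$
where $a_l$ and $\theta_l$ depend on $n$. By symmetry we may take $a^\circ>0$. Let $a_1$ be the largest $a_l$. Since $\sum_la_l\to a^\circ$, the ratio $\varepsilon_n=a^\circ/a_1$ lies between $a^\circ/B$ and $H+o(1)$. We may assume $\varepsilon_n\to\varepsilon>0$.

Translate $\mu_n$ by $y_n=\theta^\circ-\theta_1\to0$ and multiply it by $-\varepsilon_n$. The result is
$$\mu_n'=\Big[\varepsilon_na^\circ\delta_{\theta^\circ+y_n}-\varepsilon_n\sum_{l\ge2}a_l\delta_{\theta_l+y_n}\Big]-a^\circ\delta_{\theta^\circ}. \tag{6}$$
The bracket again has $H_i$ units. For large $n$ we have $-(H-1)a_1\le a_l\le a_1$, so its amplitudes are at most $Ha^\circ+o(1)<B$ in absolute value. Its hidden weights tend to the interior point $\theta^\circ$. The bracket is therefore admissible.

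Applying (5) to $\psi(\theta)=\varphi_{\theta+y_n}(x)-\varphi_\theta(x)$ gives
$$\varphi\mu_n'=-\varepsilon_n\varphi\mu_n+O(|y_n|\,|\mu_n|)=-\varepsilon_n\varphi\mu_n+o(t_n),$$
uniformly in $x\in X$. Thus $-\varepsilon h_i\in\mathcal C_i$, and the symmetry is proved.

If $H=H_0$, each cluster has exactly one unit. Its moments of orders zero and one show that its weights are within $O(t_n)$ of the target weights, and the same then holds for the bias. So $\mathcal C$ is the span of the derivatives of $F$ at the target weights. By Lemma 2(a), it has dimension $H_0(d+2)+1$.

If $H>H_0$, then $\mathcal C$ contains every $\varphi_\theta$, and these span an infinite-dimensional space. As $S$ is compact, $\mathcal C$ is not a subspace. Theorem 2 completes the proof. ■

### 3.2 Nearby Targets

A gain confined to exactly redundant targets would be of limited use. The next theorem covers targets with additional weak units, as well as perturbations that the network cannot represent.

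**Theorem 4** *Under the assumptions of this section, let $H>H_0$ and $J=K-1$. For every $R$ there are $c,C>0$ such that*
$$m_{\rm ens}(g)\le m_{\rm one}(g)-\frac c{\sqrt K}+\frac CK$$
*for all $K\ge2$ and all bounded $g$ with $\|g\|\le R$. Hence every sufficiently large $K$ gives a strict improvement for all these targets at once.*

The proof shows that the least squares solution has jumps, and that smoothing them gains more than the loss of training data costs. The construction of a jump adapts an argument from the theory of tight immersions (Kuiper, 1970).

**Proof** *Step 1: a flat direction.* Extend the $\theta_i^\circ$ to interior points $\theta_1^\circ,\dots,\theta_H^\circ,\theta_*$ which have $v\ne0$ and are distinct up to sign. Put
$$h^\circ=\sum_{i=H_0+1}^H\varphi_{\theta_i^\circ}\in\mathcal C .$$
Consider the component of $\varphi_{\theta_*}$ orthogonal to the constants and to all $\theta$-derivatives of $\varphi$ of orders $0,1,2$ at $\theta_1^\circ,\dots,\theta_H^\circ$. It is nonzero by Lemma 2(a). Normalize it to a unit vector $e$. Then $\langle e,h^\circ\rangle=0$, and we claim that
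$$|\langle e,h\rangle|\le C\|h-h^\circ\|^3\quad\text{for $h\in\mathcal C$ near $h^\circ$.} \tag{7}$$

Let $\delta=\|h-h^\circ\|>0$ be small, with $h=\lim(F(\cdot,w_n)-f^\circ)/t_n$. Choose smooth cutoffs $\chi_i$ equal to one near $\theta_i^\circ$, whose supports and their reflections are disjoint and avoid $\{v=0\}$. Apply Lemma 2(c) to the measure
$$(\nu_n-\nu^\circ)/t_n-\sum_{i>H_0}\delta_{\theta_i^\circ}$$
and to the odd extensions of $\chi_i(\theta)$ and $\chi_i(\theta)(\theta-\theta_i^\circ)$. For large $n$, all these integrals are $O(\delta)$.

The integrals of the $\chi_i$ show that each of the $H$ supports contains a unit, up to sign. Each therefore contains exactly one, say $a_i\delta_{\theta_i}$. Taking ratios of the integrals gives $\theta_i-\theta_i^\circ=O(t_n)$ for $i\le H_0$. For $i>H_0$, it gives $\theta_i-\theta_i^\circ=O(\delta)$, and then $a_i=O(t_n)$. Since $\langle e,\varphi_\theta\rangle=O(|\theta-\theta_i^\circ|^3)$ and $\langle e,f^\circ\rangle=0$,
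$$\langle e,F(\cdot,w_n)-f^\circ\rangle/t_n=O(t_n^2+\delta^3).$$
This proves (7).

*Step 2: a jump.* For $Y=h^\circ+te$, the objective in (1) equals, up to a constant,
$$Q_t(h)=\|h-h^\circ\|^2-2t\langle e,h\rangle .$$
Since $\langle e,\varphi_{\theta_*}\rangle>0$, we can fix $T>0$ with $\min_{\mathcal C}Q_T<0$. By (7), there is $\delta_0>0$ such that $Q_t(h)\ge\frac12\|h-h^\circ\|^2$ whenever $0\le t\le T$, $h\in\mathcal C$ and $\|h-h^\circ\|\le\delta_0$.

Suppose that $\sup_S|Y^\perp-h^\circ|\le\eta\le1$, and let $\hat h_t=\Pi(Y^\perp+te)$. For $t\in[0,T]$ these minimizers are uniformly bounded, so
$$Q_t(\hat h_t)\le\min_{\mathcal C}Q_t+C\eta\le C\eta .$$
There are two possibilities:

- $\|\hat h_t-h^\circ\|\le\delta_0$, in which case $|\langle e,\hat h_t\rangle|\le\sqrt{2C\eta}$;
- $\|\hat h_t-h^\circ\|>\delta_0$, in which case $\langle e,\hat h_t\rangle\ge(\delta_0^2-C\eta)/(2T)$.

Fix $\eta$ small enough. The first case holds at $t=0$. The second holds at $t=T$, because there $Q_T(\hat h_T)<0$. The nondecreasing function $t\mapsto\langle e,\hat h_t\rangle$ thus has a jump of size at least $\delta_0^2/(4T)$ at some $t_*\in[0,T]$.

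*Step 3: the ambiguity.* Put $\omega=\sqrt{K/(K-1)}$ and $g'=g/\omega$. The limiting members are $h_\beta=\omega\Pi(g'+W_\beta)$, and distinct $W_\beta$ have correlation $r_K=1-1/(K-1)$. The ambiguity decomposition (Krogh & Vedelsby, 1995) reads
$$m_{\rm ens}(g)=\mathbb E\|h_1-g\|^2-\frac{K-1}{2K}\,\mathbb E\|h_1-h_2\|^2. \tag{8}$$
By the Cameron–Martin formula, the first term is
$$\mathbb E\Big[\|\omega\Pi(W)-g\|^2\exp\big(W(g)/\omega-\|g\|^2/2\omega^2\big)\Big].$$
Its derivative in $\omega\in[1,\sqrt2]$ is bounded uniformly over $\|g\|\le R$. So this term is at most $m_{\rm one}(g)+C/K$.

For the second term, keep only the component of $h_1-h_2$ along $e$. Its second moment can only decrease if the two noises are made to agree orthogonally to $e$. Indeed, in the product Hermite expansion this replaces $1-r_K^{|\alpha|}$ by $1-r_K^{\alpha_e}$.

The two arguments of $\Pi$ are now $Y^\perp+t_1e$ and $Y^\perp+t_2e$. Here $t_1,t_2$ are Gaussian with mean $\langle g',e\rangle$, variance one and correlation $r_K$, and they are independent of $Y^\perp$. Let $W^\perp$ be the part of $W$ orthogonal to $e$. The Cameron–Martin inequality for symmetric sets gives
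$$\mathbb P\big(\sup_S|Y^\perp-h^\circ|\le\eta\big)\ge e^{-(R+\|h^\circ\|)^2/2}\,\mathbb P\big(\sup_S|W^\perp|\le\eta\big)>0 .$$
On this event Step 2 applies. Also $\mathbb P(t_1<t_*<t_2)\ge c\sqrt{1-r_K}$, uniformly over $t_*\in[0,T]$ and $\|g\|\le R$. Therefore
$$\mathbb E\|h_1-h_2\|^2\ge c/\sqrt K, \tag{9}$$
and (8) gives the result. ■

The bound (9) also bears on error bars. The jackknife multiplies the mean squared spread of the members by $K-1$, as discussed in (Hansen & Larsen, 1996). With a redundant unit, its expectation is asymptotically at least $c\sqrt K\sigma^2/N$, while the actual error is $O(1/N)$ uniformly in $K$. On average, the jackknife thus overstates the error by a factor which grows without bound with $K$.

## 4 Examples

We now determine how large the gain can be. In both examples $g=0$, and the limit $N\to\infty$ is taken for each fixed dimension.

### 4.1 Linear Networks

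Let $F(x,w)=A_2A_1x$, with $d$ inputs, $d$ outputs, $H\le d$ hidden units, and weights in $[-B,B]$. Assume that $\mathbb E\,xx^\top=I$, and that the target matrix has rank $H_0<H$ and operator norm less than $B^2$. Put
$$p=d-H_0,\qquad k=H-H_0,\qquad m^\circ=d^2-p^2 .$$
Thus $k$ units are redundant, and $m^\circ$ is the effective number of weights of the minimal network.

**Theorem 5** *Fix $K$ and $J$, and let $p\to\infty$ with $k=o(p)$. Then*
$$m_{\rm one}=m^\circ+(4+o(1))\,kp,\qquad m_{\rm ens}=m^\circ+\Big(4\Big/\binom{K-1}{J-1}+o(1)\Big)kp .$$
*In particular, the $K$-fold ensemble asymptotically divides the cost of the redundant units by $K-1$.*

The first formula is known (Fukumizu, 1999). The second reflects the sensitivity of extreme eigenvectors to noise (Chatterjee, 2014), (Bordenave *et al.*, 2020). We give a direct argument which allows $k$ to grow.

**Proof** Near the target, the model contains all matrices of rank at most $H$. In the singular vector bases of the target, the Schur complement formula shows that $\mathcal C$ consists of the matrices whose lower right $p\times p$ block has rank at most $k$.

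The other $m^\circ$ coordinates are fitted linearly and contribute $m^\circ$ to both errors. On the block, $\Pi$ is the rank $k$ truncation $\Pi_k(Z)$ of a standard Gaussian matrix $Z$. Let $s_j'$ be the Hermite weights of $\Pi_k$, and put $\Delta=\sum_js_j'=\mathbb E\|\Pi_k(Z)\|^2$.

The singular values $\lambda_i$ of $Z$, divided by $\sqrt p$, follow asymptotically the quarter-circle law on $[0,2]$, and the largest tends to $2$ (Bai & Silverstein, 2010). Also $\mathbb E\lambda_{\max}^4\le Cp^2$. Hence $\Delta=(4+o(1))kp$.

The event $r=1$ has probability $1/\binom KJ$, and $\rho\binom KJ=\binom{K-1}{J-1}$. By (2), it remains to prove that $\sum_js_j'q^j=o(\Delta)$ for each fixed $q\in[0,1)$.

Let $Z'$ be an independent copy of $Z$, and define the smooth map
$$\Psi(Z)=\mathbb E\big[\Pi_k(\sqrt qZ+\sqrt{1-q}Z')\mid Z\big].$$
With $\|\cdot\|_*$ the nuclear norm,
$$\mathbb E\|\Psi\|^2=\sum_js_j'q^j,\qquad \mathbb E\|\nabla\Psi\|^2=\sum_jjs_j'q^j\le\frac{\Delta}{1-q},\qquad \mathbb E\|\Psi\|_*^2\le k\Delta. \tag{10}$$

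The map $\Psi$ commutes with orthogonal transformations on either side. So if $Z=\sum_i\lambda_iu_iv_i^\top$, then $\Psi(Z)=\sum_i\psi_iu_iv_i^\top$ for some numbers $\psi_i$. Rotate the pairs $(u_i,u_j)$ and $(v_i,v_j)$ simultaneously. Both $Z$ and $\Psi$ move along $u_iv_j^\top+u_jv_i^\top$, at the rates $\lambda_j-\lambda_i$ and $\psi_j-\psi_i$. These directions are orthogonal for different pairs, so
$$\|\nabla\Psi\|^2\ge\sum_{i<j}\frac{(\psi_i-\psi_j)^2}{(\lambda_i-\lambda_j)^2}. \tag{11}$$

Fix a small $\eta>0$. By the quarter-circle law, with probability tending to one every $\lambda_i$ has at least $n_\eta=c\eta^{3/2}p$ singular values within distance $\eta\sqrt p$. Here $c$ does not depend on $\eta$. Work on this event.

Call $i$ large if $|\psi_i|>4\|\Psi\|_*/n_\eta$. For such an $i$, fewer than $n_\eta/2$ indices have $|\psi_j|\ge|\psi_i|/2$. So at least $n_\eta/2$ of its neighbors have $|\psi_i-\psi_j|\ge|\psi_i|/2$. By (11), the sum of $\psi_i^2$ over large $i$ is at most $C\sqrt\eta\,\|\nabla\Psi\|^2$. The other indices contribute at most $4\|\Psi\|_*^2/n_\eta$.

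The complementary event contributes $o(\Delta)$ to $\mathbb E\|\Psi\|^2$, by Cauchy–Schwarz and $\mathbb E\|\Psi\|^4\le Ck^2p^2$. With (10), we obtain
$$\frac{\mathbb E\|\Psi\|^2}{\Delta}\le\frac{C\sqrt\eta}{1-q}+\frac{Ck}{\eta^{3/2}p}+o(1).$$
Let $p\to\infty$ and then $\eta\to0$. ■

For Gaussian noise and a smooth positive prior, the Bayes predictive density has expected Kullback–Leibler error $m_{\rm Bayes}/(2N)+o(1/N)$ (Watanabe, 2009). In this model,
$$m_{\rm Bayes}=m^\circ+kp-k^2/4$$
for even $k$, with an additional $1/4$ for odd $k$ (Aoyagi & Watanabe, 2005). A Gaussian density centered at one of our predictors has Kullback–Leibler error $\mathcal E/(2\sigma^2)$, so the coefficients are directly comparable:

| Predictor | Leading cost of the redundant units |
|---|---|
| Refitted network | $4kp$ |
| Bayes | $kp$ |
| 6-fold ensemble | $4kp/5$ |
| 10-fold ensemble | $4kp/9$ |

For each $K\ge6$, the ensemble thus beats Bayesian prediction when $p$ is large and $k/p$ is small. The comparison is at a fixed singular target, so it does not conflict with the optimality of Bayes on average over the prior.

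### 4.2 Deep Networks

Let $x$ be uniform on the unit sphere of $\mathbb R^d$, $d\ge3$, and let
$$F(x,w)=a_0+a^\top x+\sum_jb_j\,z_j(Vx;w').$$
The first layer $V$ has $H<d$ rows, each ranging over a centered ball. The $z_j$ are the outputs of any further analytic layers, with weights $w'$. The $b_j$ range over symmetric intervals. The target is affine, with coefficients interior to the ranges of $a_0$ and $a$. All the hidden layers are then redundant.

**Theorem 6** *There is an absolute constant $C$ such that, for any depth and any width of the later layers,*
$$m_{\rm ens}-(d+1)\le\Big(\tau+\frac{CH}{d}\Big)\big(m_{\rm one}-(d+1)\big).$$
*Here $\tau=5/8$ for three-fold cross-validation, and in general $\tau\le\rho^2+3\rho/J+1/J^2$. The factor is therefore arbitrarily small when $H/d$ and $J/K$ are small and $J$ is large.*

**Proof** Let $L$ be the space of affine functions. The hidden part of the network can be multiplied by any number in $[-1,1]$, and small affine corrections are admissible. Hence $\mathcal C=L\oplus\mathcal C'$, where $\mathcal C'$ is the closed cone generated by the projections of the hidden parts on $L^\perp$. This cone is symmetric and invariant under $O(d)$.

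Write $\Pi'$ for the corresponding component of $\Pi(W)$, and put $\Delta=\mathbb E\|\Pi'\|^2=m_{\rm one}-(d+1)$. By (4), it suffices to show that the degree one component of $\Pi'$ has expected squared norm $s_1'\le C\Delta H/d$.

We have $L^\perp=\bigoplus_{\ell\ge2}\mathcal H_\ell$, where $\mathcal H_\ell$ is the space of spherical harmonics of degree $\ell$. Its dimension satisfies
$$D_\ell\ge\binom{\ell+d-2}{\ell}\ge\binom d2\frac{\ell+1}3 .$$
The degree one component of $\Pi'$ is $TW$, for an operator $T$ commuting with $O(d)$. By Schur's lemma, $T$ acts on $\mathcal H_\ell$ as a scalar $t_\ell$. Taking traces gives $t_\ell D_\ell=\mathbb E\,W(\Pi'_\ell)$, where $\Pi'_\ell$ is the projection of $\Pi'$ on $\mathcal H_\ell$.

Each element of $\mathcal C'$ is invariant under the orthogonal maps fixing some $H$-dimensional subspace pointwise. Let $M_\ell$ be the supremum of $W$ over unit vectors of $\mathcal H_\ell$ with this property. By Cauchy–Schwarz,
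$$s_1'=\sum_\ell t_\ell^2D_\ell\le\sum_\ell\mathbb E\|\Pi_\ell'\|^2\,\frac{\mathbb EM_\ell^2}{D_\ell}\le\Delta\,\sup_{\ell\ge2}\frac{\mathbb EM_\ell^2}{D_\ell}. \tag{12}$$

For a fixed subspace, the invariant harmonics form a space of dimension $n_\ell=\binom{\ell+H-1}{\ell}$. There are $(C/\varepsilon)^{Hd}$ subspaces such that every other one is carried to one of them by a rotation within $\varepsilon$ of the identity in operator norm (Szarek, 1982). Such a rotation moves unit vectors of $\mathcal H_\ell$ by at most $\ell\varepsilon$, because $\mathcal H_\ell$ is a subrepresentation of the $\ell$th tensor power of $\mathbb R^d$.

The set defining $M_\ell$ therefore has covering numbers at most $(C\ell/\varepsilon)^{Hd}(C/\varepsilon)^{n_\ell}$. Dudley's bound and Gaussian concentration give
$$\mathbb EM_\ell^2\le C(n_\ell+Hd\log\ell).$$
Now $n_\ell/D_\ell\le H/(d-1)$ and $Hd\log\ell/D_\ell\le CH/d$. With (12), this proves the inequality.

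For $K=3$ and $J=2$, the overlap $r$ equals $1$ with probability $1/3$ and $1/2$ otherwise, so $\tau=5/8$. In general, the $i$th factorial moment of the hypergeometric variable $Jr$ is at most $(J\rho)^i$. Thus $\mathbb E(Jr)^3\le(J\rho)^3+3(J\rho)^2+J\rho$, which is the stated bound on $\tau$. ■

## 5 Conclusion

We obtained the leading term of the generalization error of cross-validation ensembles in singular analytic networks. For the tanh networks of section 3, the equivalence between averaging and refitting characterizes networks of minimal size. One redundant unit makes the ensemble strictly better for every $K\ge3$, and for large $K$ the improvement survives perturbations of the target of order $N^{-1/2}$. In the two high-dimensional examples, averaging can remove almost the whole cost of the redundancy.

The results concern global least squares fits, with each member trained on its own data and with $K$ fixed. They do not cover weight decay, local minima, leave-one-out with $K=N$, or ensembles produced by linear unlearning. For deep nonlinear networks and general targets, Theorem 1 applies, but we have not determined whether the tangent cone is symmetric.
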